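\documentclass[twocolumn,aps,pra,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\PL}{P_{\mathrm{L}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Near-optimal triage decoding of quantum codes from bitwise marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many fast decoders for quantum low-density parity-check (qLDPC) codes estimate one marginal probability per fault. Because of degeneracy, rounding these estimates leaves a distance-independent error floor even when they are exact. Triage decoders respond by rerunning the same network on modified syndromes, but it has been unclear how much accuracy this can recover. Here we prove that it can recover essentially all of it. We introduce a random walk of syndrome flips guided by the marginals at a single noise rate. For every detector error model, the walk turns any syndrome into a nearly fresh sample of the noise in logarithmically many sweeps, while keeping track of the logical class. Any decoder that is right more often than it is wrong thereby becomes near-optimal. If its advantage is constant, the resulting logical error rate exceeds that of degenerate maximum-likelihood decoding by at most a factor $O(1+\sigma\log F)$, where $F$ counts fault mechanisms and $\sigma$ is a log--log slope that tends to half the distance at low noise. We also prove that memoryless iteration of marginals trained on mixed error weights attains the optimal threshold of every qLDPC family, and that at low noise the walk takes $O(\log^3F)$ parallel rounds. The accuracy guarantees extend to learned marginals through their excess cross-entropy on ordinary simulated shots.
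\end{abstract}

\maketitle

\section{Introduction}

High-rate quantum low-density parity-check (qLDPC) codes can greatly reduce the qubit cost of fault tolerance~\cite{Gottesman,PK}. The protection they deliver depends on the classical decoder. The best possible decoder returns the most probable logical class, summing over all degenerate errors, and this task is $\#$P-complete in general~\cite{Iyer}. Belief propagation (BP) and many neural decoders pursue a more modest target: the posterior probability of each individual fault.

Degeneracy separates these two tasks. Equivalent errors share the posterior weight, so separate decisions on the bits need not reproduce the syndrome~\cite{Poulin}. Hu \emph{et al.}~\cite{Hu} showed that this problem survives exact inference. For a class of codes under phenomenological noise of strength $p$, the exact bitwise decoder is inconsistent with probability $\Omega(p^{\kappa})$, where $\kappa$ depends on a qubit degree and not on the distance. Their \texttt{Triage} decoder counters this floor in two ways. It iterates one network on the residual syndrome, and it diversifies unresolved shots by flipping faults and decoding again. Related heuristics improve BP~\cite{Relay,SF,Aut,Fregona}. These methods work well numerically, but we know of no result relating their accuracy to that of the optimal decoder.

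Existing routes to near-optimal decoding require something different. Decimation with exact conditional marginals samples the posterior and is within a factor of two of optimal~\cite{Yao}, but it needs the marginals of models in which faults have been pinned. Diffusion methods likewise need a denoiser for a whole range of masks or noise levels~\cite{Campbell,LiuGong,Aharoni}. Markov-chain decoders move between errors at fixed syndrome~\cite{Wootton,Worm}, and their mixing depends on the code and the noise. This leaves open what can be done with the object that triage actually has, namely one fixed map from syndromes to marginals.

In this work we show that such a map suffices to remove the floor of any useful decoder. Our main tool is a Markov chain that moves between \emph{syndromes}. Its transition rates are affine functions of the bitwise marginals, and it mixes rapidly for every code at every noise rate. Running it before a front-end decoder replaces a hard shot by a typical one. A vote over several runs then achieves nearly the optimal logical error rate, however the front end behaves on rare inputs (Theorem~\ref{thm:walk}). No sparsity, geometry or low-noise assumption is needed.

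We then show that marginals can also supply the front end. Memoryless iteration of a network trained on mixed error weights reaches the optimal threshold of every qLDPC family (Theorem~\ref{thm:iter}). Together, the two stages attain both the optimal threshold and the optimal error exponent. At low noise the walk can be run in polylogarithmically many batched rounds (Theorem~\ref{thm:par}).

Several ingredients are borrowed. Both stages are Markovian projections, in the sense of Gy\"ongy~\cite{Gyongy}, of simple processes on faults. The flow argument for iteration is the one underlying generative flow networks~\cite{GFN}. Randomizing an input and voting is the self-correction strategy of Blum, Luby and Rubinfeld~\cite{BLR}, and walking with a denoiser at one noise level appears in walk--jump sampling~\cite{Saremi}. The new points are that this walk is available for every stabilizer code, and that its loss of logical information is governed by an exact identity (Lemma~\ref{lem:transport}).

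\section{Results}

\subsection*{Diversification by a guided syndrome walk}

A detector error model (DEM) has $F$ independent faults $e_f$ with priors $0<p_f<1/2$. The syndrome is $s=He$ and the logical class is $Le$. Binary vectors are added modulo two, and $H_f,L_f$ denote columns. We write
\[
\pi_f(s)=\Pr(e_f=1\mid He=s),\qquad W=\sum_fp_f .
\]

Let $\Popt>0$ be the smallest logical error rate of any decoder. Let $Q$ be the error rate obtained by sampling a class from the posterior, so that $\Popt\le Q\le2\Popt$~\cite{Yao}. Its log--log slope under a common rescaling of the priors is
\begin{equation}
\sigma=\frac1Q\sum_fp_f\frac{\partial Q}{\partial p_f}.
\label{eq:slope}
\end{equation}
We always have $0\le\sigma\le F$ (see Methods). If the DEM has distance $d$, then $\sigma\to\lceil d/2\rceil$ as the priors are scaled to zero.

A network returns estimates $q_f(s)\in[0,1]$ of the marginals. Its excess cross-entropy at $s$ is
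\[
\varepsilon(s)=\sum_f\kl\bigl(\pi_f(s)\,\|\,q_f(s)\bigr),
\]
where $\kl$ is the binary relative entropy. The mean of $\varepsilon$ is the amount by which the summed, unweighted fault loss exceeds its minimum.

The \emph{syndrome walk} starts at the measured syndrome with a flip record $t=0$. It runs in continuous time, and we call one unit of time a sweep. At syndrome $s$, it flips each fault $f$ at rate
\begin{equation}
(1-p_f)\,q_f(s)+p_f\,\bigl(1-q_f(s)\bigr).
\label{eq:rate}
\end{equation}
A flip replaces $s$ by $s+H_f$ and toggles $t_f$, after which the network is evaluated again. The first term in Eq.~\eqref{eq:rate} removes faults that are probably present. The second injects fresh ones. The priors supplied to the network never change.

A \emph{front end} is any decoder $\mathcal A$, possibly randomized, that returns a class or abstains. It has \emph{advantage} $\alpha>0$ if, on a random shot,
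\[
\Pr(\text{right answer})-\Pr(\text{wrong answer})\ge\alpha .
\]
To diversify a shot, we run $M$ independent walks for $\tau$ sweeps each. A walk ending at syndrome $s'$ with record $t$ votes for $\mathcal A(s')+Lt$, unless $\mathcal A$ abstains. We return the class with the most votes.

\begin{theorem}[Near-optimal decoding by diversification]
\label{thm:walk}
Take any DEM and any front end with advantage $\alpha$. Set
\[
B=\sum_f\log\frac1{p_f},\qquad \tau=\log\frac{72B}{\alpha^2},
\]
and let $\eta=\Pr[\varepsilon(He)>\alpha^2/(72\tau)]$. Diversification has logical error rate
\begin{equation}
\begin{aligned}
\PL\le{}&\frac{24(1+\sigma\tau)}{\alpha}\,\Popt\\
&+\frac{12(1+F\tau)}{\alpha}\,\eta+\ee^{-\alpha^2M/8}.
\end{aligned}
\label{eq:main}
\end{equation}
With exact marginals, $\eta=0$ and each walk makes at most $2W\tau$ flips on average.
\end{theorem}

For constant advantage, fixed noise strength and exact marginals, $O(\log(1/\Popt))$ walks therefore give
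\[
\PL=O(1+\sigma\log F)\,\Popt .
\]
The floor of the front end does not appear in this bound, whether it consists of unresolved shots or of silent logical errors.

In particular, the front end can be the single-pass bitwise decoder itself. On a fixed code its advantage tends to one as $p\to0$. The same marginals that produce the $\Omega(p^\kappa)$ floor of Ref.~\cite{Hu} then yield $\PL=p^{\lceil d/2\rceil-o(1)}$.

For learned marginals, the tolerance $\alpha^2/(72\tau)$ does not shrink with the target error rate. Only the fraction $\eta$ of shots violating it must be small. That fraction refers to the ordinary noise distribution, so nothing is assumed about the network under distribution shift.

When silent errors are already rare, the walk can be reserved for unresolved shots and no vote is needed.

\begin{corollary}[Triage form]
\label{cor:triage}
Use exact marginals, and let $P_{\mathrm{sil}}$ be the probability that the front end answers wrongly. Run one walk, call the front end at times $0,\tau,\ldots,n\tau$, and return the first vote cast. Then
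\[
\PL\le(n+1)\bigl[P_{\mathrm{sil}}+2(1+n\sigma\tau)\Popt\bigr]+\ee^{-\alpha n/2}.
\]
From every initial syndrome, the expected number of further front-end calls is at most $2/\alpha$.
\end{corollary}

\subsection*{Iterative decoding up to the optimal threshold}

Theorem~\ref{thm:walk} applies wherever the front end has an advantage. We now build front ends from marginals alone. Call a DEM \emph{$(w,\nu)$-sparse} if each detector involves at most $w$ faults and each fault triggers between $1$ and $\nu$ detectors. This covers the usual code-capacity, phenomenological and circuit-level models of qLDPC codes.

The simplest iteration uses the same single-rate marginals as the walk. It is a binary analogue of gradient ascent on the periodic Gaussian of a lattice~\cite{DRS}.

\begin{proposition}[Greedy iteration]
\label{prop:greedy}
In a $(w,\nu)$-sparse DEM with $p_{\min}\le p_f\le p<1/(w+1)$, repeatedly flip a fault with the largest exact marginal until the syndrome vanishes. This takes at most $\Gamma|e|$ flips, where
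\[
\Gamma=\frac{\log(1/p_{\min})}{\log[(1-p)/(wp)]}.
\]
Every error with $(1+\Gamma)|e|<d$ is corrected.
\end{proposition}

For linear-distance codes~\cite{PK} at small constant code-capacity noise, this is already a front end with advantage close to one.

To reach the optimal threshold we change the training distribution. Iteration lowers the weight of the residual error, so the network should also have seen lighter errors. Let $P_\theta$ be the noise with priors $\theta p_f$, and give each nonzero fault pattern $z$ the weight
\begin{equation}
\omega(z)=\int_0^1P_\theta(z)\,\frac{d\theta}{\theta}.
\label{eq:omega}
\end{equation}
These weights have a finite sum. After normalization they define a specific form of the mixed-weight training used in Ref.~\cite{Hu}. Let $\bar\pi_f(s)$ be the marginals of this distribution.

The \emph{mixed-weight iteration} draws one fault with probability proportional to $\bar\pi_f(s)$, flips it, and repeats until $s=0$. It uses no step counter and no hidden state.

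\begin{theorem}[Optimal threshold by memoryless iteration]
\label{thm:iter}
In a $(w,\nu)$-sparse DEM with $p_{\min}\le p_f\le1/4$, the mixed-weight iteration returns a syndrome-consistent correction almost surely. It makes at most $W$ flips on average, and
\[
\PL\le8\sqrt\nu\,F^2\,\Popt^{\,c},\qquad c=(2^{-w}p_{\min}/\nu)^2 .
\]
If $\bar\pi$ is replaced by a network with mean excess cross-entropy $\bar\varepsilon$ on this training distribution, the law of the run changes by at most $\sqrt{(1+\log F)\bar\varepsilon/2}$ in total variation.
\end{theorem}

The average number of flips is thus no larger than the average number of faults that occurred.

\subsection*{Decoding qLDPC codes}

Consider a family of DEMs with $w,\nu,p_{\min}$ fixed and $p_{\min}\le p_f\le1/4$. We say that it is \emph{below the optimal threshold} if $\Popt$ decays faster than every power of $F$. Theorem~\ref{thm:iter} then gives such decay for iteration, with a poor exponent. Diversification restores the exponent.

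\begin{corollary}[Optimal threshold and exponent]
\label{cor:full}
For every family below the optimal threshold, mixed-weight iteration combined with diversification, both with exact marginals, achieves
\[
\PL=O(1+\sigma\log F)\,\Popt=\Popt^{\,1-o(1)}
\]
with polynomially many marginal evaluations on average.
\end{corollary}

The walk was defined one flip at a time. At low noise its flips can be computed in batches, as the candidates of a diversification stage are.

\begin{theorem}[Few parallel rounds]
\label{thm:par}
For all $w,\nu$ there is $p_*>0$ with the following property. In a $(w,\nu)$-sparse DEM with $p^2\le p_f\le p\le p_*$, one can exactly simulate $M$ walks of $\tau\ge1$ sweeps with exact marginals, starting from a random shot, in
\[
O\bigl(\tau\log^2(FM\tau/\delta)\bigr)
\]
rounds of batched marginal evaluations with probability at least $1-\delta$, for any $0<\delta\le1/2$.
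\end{theorem}

For constant advantage, fixed $p$ and polynomial $M$ and $1/\delta$, this is $O(\log^3F)$ rounds. General-purpose parallel sampling from conditional marginals takes $\tilde O(\sqrt F)$ rounds~\cite{Auto}. At low noise, one available front end for general qLDPC codes is the minimum-weight decoder of Ref.~\cite{IDLS}, which has logarithmic expected parallel time.

\section{Discussion}

The floor of the bitwise decoder comes from using its marginals only once. Evaluated along a suitable sequence of syndrome flips, the same marginals lift any decoder with an advantage to nearly optimal accuracy. The theorems suggest two concrete design rules. Diversification should inject faults as well as remove them, in the proportion fixed by Eq.~\eqref{eq:rate}, so that its queries stay distributed like training data. A network meant for iteration should be trained on noise strengths distributed uniformly on a logarithmic scale, as in Eq.~\eqref{eq:omega}.

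Our results are reductions to marginal estimation. We do not prove that a given architecture can learn the marginals, and a network that is inaccurate on a fraction $\eta$ of shots retains the corresponding term in Eq.~\eqref{eq:main}. Our procedures differ from the implemented \texttt{Triage} decoder and use many more sequential evaluations than its four iterations. We have neither tested them numerically nor optimized the constants, and $c$ and $p_*$ are very small.

Two questions remain open. We have not shown that single-rate marginals reach the optimal threshold without a separate front end. We also do not know whether polylogarithmically many rounds suffice all the way up to that threshold.

\section{Methods}

\subsection{Notation and standard inequalities}

Logarithms are natural, and binary vectors are identified with their supports. We put $Z(s)=\Pr(He=s)$, and sums over $s$ run over the image of $H$.

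Besides the Hoeffding and bounded-differences inequalities, we use two facts from Ref.~\cite{BLM}. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. Subadditivity of entropy states that, for a positive function $\phi$ of independent variables,
\[
\Ent\phi\le\sum_f\E\,\Ent_f\phi .
\]
Here $\Ent\phi=\E[\phi\log\phi]-\E\phi\log\E\phi$, and a subscript $f$ means that only coordinate $f$ is averaged. We also use
\begin{equation}
a\log(a/b)-a+b\le\kl(a\|b),
\label{eq:poisson}
\end{equation}
which follows from $(1-a)\log\frac{1-a}{1-b}\ge b-a$.

\subsection{Mixing of the syndrome walk}

Let $\lambda_f(s)$ be the rate in Eq.~\eqref{eq:rate} with $q=\pi$. We call this the exact walk. Its generator is
\[
(\mathcal Lg)(s)=\sum_f\lambda_f(s)\,[g(s+H_f)-g(s)].
\]

\begin{lemma}[Stationarity and mixing]
\label{lem:mix}
The exact walk satisfies
\begin{equation}
Z(s)\lambda_f(s)=p_f(1-p_f)\,[Z(s)+Z(s+H_f)],
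\label{eq:balance}
\end{equation}
so it is reversible with respect to $Z$. From any initial syndrome, its law at time $u$ has relative entropy at most $B\ee^{-u}$ with respect to $Z$.
\end{lemma}

\begin{proof}
Let $Z_0$ be the syndrome law with fault $f$ removed. Then $Z(s)\pi_f(s)=p_fZ_0(s+H_f)$ and $Z(s)(1-\pi_f(s))=(1-p_f)Z_0(s)$. Moreover,
\[
Z_0(s)+Z_0(s+H_f)=Z(s)+Z(s+H_f).
\]
These identities give Eq.~\eqref{eq:balance}.

Consider the process on faults that resamples each $e_f$ from its prior at rate one. Its generator is $\mathcal G=\sum_f(\E_f-1)$. It flips a present fault at rate $1-p_f$ and an absent fault at rate $p_f$. For $\phi(e)=g(He)$, it follows that
\begin{equation}
(\mathcal Lg)(s)=\E[\mathcal G\phi(e)\mid He=s].
\label{eq:project}
\end{equation}

Let $g_u$ be the density of the walk at time $u$ relative to $Z$, and put $\phi(e)=g_u(He)$. Since $\lambda_f\ge p_f$, this density is positive for $u>0$. Reversibility gives $\partial_ug_u=\mathcal Lg_u$. By Eq.~\eqref{eq:project},
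\[
\frac{d}{du}\Ent\phi=\E[\log\phi\;\mathcal G\phi]
=-\sum_f\E\operatorname{Cov}_f(\phi,\log\phi).
\]
Jensen's inequality gives $\operatorname{Cov}_f(\phi,\log\phi)\ge\Ent_f\phi$. By subadditivity, the derivative is at most $-\Ent\phi$. The initial relative entropy is $\log(1/Z(s))$. This is at most $B$, because every fault pattern has probability at least $\prod_fp_f$.
\end{proof}

\subsection{Transport of the logical class}

Mixing is useful only if the flip record relates the class at the end of the walk to the class at its start. Write
\[
v(s,\ell)=\Pr(Le=\ell\mid He=s),
\]
and let $v(s)$ be the vector with these entries. Then
\[
Q=1-\sum_sZ(s)\|v(s)\|^2 .
\]
The bounds $\max_\ell v^2\le\|v\|^2\le\max_\ell v$ give $\Popt\le Q\le2\Popt$.

\begin{lemma}[Logical transport]
\label{lem:transport}
Draw $e$ from the noise and run the exact walk from $He$ for time $u$, with flip record $t$. Draw $e'$ from the posterior given the final syndrome, using fresh randomness. Then
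\[
\Pr(Le'\ne Le+Lt)\le(1+\sigma u)\,Q .
\]
\end{lemma}

\begin{proof}
Extend the walk to pairs $(s,\ell)$, with a flip of $f$ adding $(H_f,L_f)$. By Eq.~\eqref{eq:balance}, its generator $\tilde{\mathcal L}$ is self-adjoint for the inner product
\[
\langle g,h\rangle=\sum_{s,\ell}Z(s)g(s,\ell)h(s,\ell).
\]
The initial pair $(He,Le)$ has law $Zv$. Applying $\ee^x\ge1+x$ to the spectrum of $\tilde{\mathcal L}$ gives
\begin{equation}
\begin{aligned}
\Pr(Le'=Le+Lt)&=\langle v,\ee^{u\tilde{\mathcal L}}v\rangle\\
&\ge1-Q+u\langle v,\tilde{\mathcal L}v\rangle .
\end{aligned}
\label{eq:spectral}
\end{equation}

For a fixed $f$, put $Z'(s)=Z(s+H_f)$ and $v'(s,\ell)=v(s+H_f,\ell+L_f)$. Define
\[
I_f=\sum_sZ'\|v-v'\|^2=\sum_sZ\|v-v'\|^2 .
\]
The two sums agree under the shift $s\mapsto s+H_f$. By Eq.~\eqref{eq:balance},
\begin{equation}
\begin{aligned}
-\langle v,\tilde{\mathcal L}v\rangle&=\frac12\sum_{f,s}Z\lambda_f\|v-v'\|^2\\
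&=\sum_fp_f(1-p_f)I_f .
\end{aligned}
\label{eq:energy}
\end{equation}

We next identify $I_f$ as a derivative of $Q$. Let a dot denote $(1-2p_f)\,\partial/\partial p_f$. The joint law $a=Zv$ is a mixture, with weights $1-p_f$ and $p_f$, of the law without fault $f$ and its shift. Hence $\dot a=Z'v'-Zv$ and $\dot Z=Z'-Z$. Differentiating $Q=1-\sum_s\|a\|^2/Z$ gives
\begin{equation}
\begin{aligned}
\dot Q&=\sum_s\bigl(\|v\|^2\dot Z-2\,v\cdot\dot a\bigr)\\
&=\sum_s\bigl(Z'\|v\|^2-2Z'\,v\cdot v'+Z\|v\|^2\bigr)=I_f .
\end{aligned}
\label{eq:debruijn}
\end{equation}
The last step uses $\sum_sZ\|v\|^2=\sum_sZ'\|v'\|^2$.

Thus $\partial Q/\partial p_f\ge I_f\ge0$. The right side of Eq.~\eqref{eq:energy} is therefore at most $\sigma Q$, and Eq.~\eqref{eq:spectral} proves the lemma.
\end{proof}

Equation~\eqref{eq:debruijn} is an identity of de Bruijn type, and it shows that $\sigma\ge0$. Since $\|a\|^2/Z$ is jointly convex, $Q$ is concave in each $p_f$. It is also nonnegative, so $p_f\,\partial Q/\partial p_f\le Q$ and $\sigma\le F$. Under a common rescaling of the priors by $\theta\to0$, the function $Q$ is rational and, like $\Popt$, has order $\theta^{\lceil d/2\rceil}$. This gives the stated limit of $\sigma$.

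\subsection{Diversification}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Call $s$ \emph{inaccurate} if $\varepsilon(s)>\alpha^2/(72\tau)$. Fix the true error $e$ and consider one walk. Let $X$ be $1$ if it votes for $Le$, $0$ if it abstains, and $-1$ otherwise.

For the analysis only, draw $e'$ from the exact posterior given the final syndrome. Let $X'\in\{1,0,-1\}$ score the output of the front end against $Le'$ in the same way. Let $G$ be the event that the walk visits no inaccurate syndrome and that $Le'=Le+Lt$. On $G$ we have $X=X'$. Therefore
\[
X\ge Y:=X'\mathbf 1_G-\mathbf 1_{G^c}.
\]

First consider the exact walk, and let $\psi(e)$ be its probability of $G^c$. By Lemma~\ref{lem:mix} and Pinsker's inequality, the law of the final syndrome is within $\alpha/12$ of $Z$. The law of $e'$ is then within $\alpha/12$ of the noise distribution. Hence
\begin{equation}
\E_{\mathrm{exact}}[Y\mid e]\ge\alpha-\alpha/6-2\psi(e).
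\label{eq:score}
\end{equation}

Now let $\hat\lambda_f$ be the learned rates. Define a repaired walk that uses $\lambda_f$ at inaccurate syndromes and $\hat\lambda_f$ elsewhere. The learned and repaired walks agree until they visit an inaccurate syndrome, and after such a visit $Y=-1$. So $Y$ has the same law under both.

The relative entropy of the exact path law with respect to the repaired one accumulates at rate zero at inaccurate syndromes. Elsewhere it accumulates at rate
\[
\sum_f\Bigl(\lambda_f\log\frac{\lambda_f}{\hat\lambda_f}-\lambda_f+\hat\lambda_f\Bigr)
\le\sum_f\kl(\lambda_f\|\hat\lambda_f)\le\varepsilon(s).
\]
The first inequality is Eq.~\eqref{eq:poisson}. The second is data processing, since Eq.~\eqref{eq:rate} passes $\pi_f$ and $q_f$ through the same binary symmetric channel. The total relative entropy is at most $\alpha^2/72$, so the two path laws are within $\alpha/12$. With Eq.~\eqref{eq:score},
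\[
\E_{\mathrm{learned}}[X\mid e]\ge2\alpha/3-2\psi(e).
\]

If $\psi(e)\le\alpha/12$, this mean is at least $\alpha/2$. By Hoeffding's inequality, the sum of the $M$ independent scores is then positive except with probability $\ee^{-\alpha^2M/8}$. A positive sum means that $Le$ wins the vote.

It remains to average over $e$, which makes the exact walk stationary. It starts at an inaccurate syndrome with probability $\eta$. By reversibility and $\lambda_f\le1$, it jumps to such syndromes at most $F\tau\eta$ times on average. Lemma~\ref{lem:transport} now gives
\[
\E\psi\le2(1+\sigma\tau)\Popt+(1+F\tau)\eta .
\]
Markov's inequality for the event $\psi>\alpha/12$ proves Eq.~\eqref{eq:main}. Finally, Eq.~\eqref{eq:balance} shows that the stationary flip rate is $2\sum_fp_f(1-p_f)\le2W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:triage}]
Continue the walk to time $n\tau$ regardless of the answers. At time $j\tau$, draw $e'_j$ from the posterior given the current syndrome. By stationarity, $e'_j$ has the noise distribution. A wrong vote at that time requires either a wrong answer on $e'_j$ or a failure of transport. Its probability is therefore at most $P_{\mathrm{sil}}+(1+j\sigma\tau)Q$, and we sum over $j=0,\ldots,n$.

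On a random shot, the front end answers with probability at least $\alpha$. By Lemma~\ref{lem:mix}, each call after the first answers with probability at least $\alpha-\alpha/12\ge\alpha/2$, whatever the past. This gives the last term and the bound on the number of calls.
\end{proof}

\subsection{Iterative decoding}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Toggling fault $f$ in every explanation of $s$ gives
\[
\frac{Z(s+H_f)}{Z(s)}=\pi_f\frac{1-p_f}{p_f}+(1-\pi_f)\frac{p_f}{1-p_f}.
\]
This ratio is at most $1/p_{\min}$, so $Z(0)/Z(He)\le p_{\min}^{-|e|}$.

If $s\ne0$, every explanation contains a fault at any given violated detector. Some marginal is therefore at least $1/w$, and the greedy flip multiplies $Z$ by at least $(1-p)/(wp)>1$. The iteration must reach zero, and it does so within $\Gamma|e|$ flips. The error plus the correction is then a vector in $\ker H$ of weight at most $(1+\Gamma)|e|$. It is logically trivial when this weight is below $d$.
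\end{proof}

For the mixed-weight iteration, we compare the decoder with a \emph{deletion process} that knows the error. Draw $e$ and delete each of its faults after an independent exponential time of mean one. At time $u$ the surviving pattern has law $P_\theta$ with $\theta=\ee^{-u}$. Thus $\omega(z)$ is the expected time spent at $z\ne0$. The total mass $\Omega=\sum_{z\ne0}\omega(z)$ is the expected maximum of at most $F$ exponential variables, so $\Omega\le1+\log F$.

The expected number of deletions of $f$ made at syndrome $s$ is
\[
J_f(s)=\sum_{z\ni f:\ Hz=s}\omega(z).
\]
Put $J(s)=\sum_fJ_f(s)$. At $s\ne0$, the decoder flips $f$ with probability $J_f(s)/J(s)$.

\begin{lemma}[Flow comparison]
\label{lem:flow}
On average, the decoder flips $f$ at syndrome $s$ at most $J_f(s)$ times. For every map $D$ from syndromes to classes with $D(0)=0$,
\[
\PL\le2F\int_0^1P_\theta\bigl(D(Hz)\ne Lz\bigr)\,\frac{d\theta}{\theta}.
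\]
\end{lemma}

\begin{proof}
The deletion process leaves a nonzero syndrome as often as it enters it, so
\[
J(s)=Z(s)+\sum_fJ_f(s+H_f)\qquad(s\ne0).
\]
Let $V_n(s)$ be the expected number of the decoder's first $n$ flips that are made at $s\ne0$. Then $V_0=0$ and
\[
V_{n+1}(s)=Z(s)+\sum_{f:\,H_f\ne s}V_n(s+H_f)\frac{J_f(s+H_f)}{J(s+H_f)} .
\]
Induction gives $V_n\le J$, which proves the first claim. The expected total number of flips is at most $\sum_sJ(s)=\E|e|=W$. In particular, the decoder terminates almost surely.

Call a step $(s,f)$ \emph{bad} if $D(s+H_f)\ne D(s)+L_f$, and call a pattern $z$ \emph{misread} if $D(Hz)\ne Lz$. A run without bad steps returns a correction in the class $D(He)$. Hence
\[
\PL\le\Pr(e\text{ is misread})+\sum_{(s,f)\text{ bad}}J_f(s).
\]
The right side is an expectation over the deletion process. Every bad deletion starts or ends at a misread pattern. Each misread pattern visited is charged at most twice, including the first term, and the zero pattern is not misread. A nonzero pattern $z$ is visited with probability $|z|\,\omega(z)\le F\omega(z)$. Summing over misread patterns proves the bound.
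\end{proof}

We now need one map $D$ that works at all lower noise strengths. It is used only in the analysis.

\begin{lemma}[Unknown noise strength]
\label{lem:blind}
Under the hypotheses of Theorem~\ref{thm:iter}, there is a randomized map $D$ with $D(0)=0$ whose error rate under every $P_\theta$, $0<\theta\le1$, is at most $4\nu F\,\Popt^{2c}$.
\end{lemma}

\begin{proof}
Given a guess $\theta'\in[0,1]$, add independent faults $t_f$ with probabilities $(1-\theta')p_f/(1-2\theta'p_f)$. Apply the optimal decoder for $P_1$ and add $Lt$ to its answer. Under $P_\theta$, the combined faults are independent, with priors $\tilde p_f$ satisfying $|\tilde p_f-p_f|\le|\theta-\theta'|\,p_f$. By Cauchy--Schwarz, this decoder fails with probability at most
\[
\Bigl[\Popt\prod_f\Bigl(1+\frac{(\tilde p_f-p_f)^2}{p_f(1-p_f)}\Bigr)\Bigr]^{1/2}
\le\Popt^{1/2}\,\ee^{(\theta-\theta')^2F/6}.
\]
Define $\xi$ by $\xi^2F=\log(1/\Popt)$. If $|\theta-\theta'|\le\xi$, the bound is at most $\Popt^{1/3}$.

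We estimate $\theta$ from the syndrome weight. Its mean is
\[
g(\theta)=\frac12\sum_i\Bigl[1-\prod_{f:H_{if}=1}(1-2\theta p_f)\Bigr],
\]
and $g'(\theta)\ge2^{-w}p_{\min}F$. Choose $\theta'\in[0,1]$ to make $g(\theta')$ closest to $|s|$. One fault changes $|s|$ by at most $\nu$, so the bounded-differences inequality gives
\[
P_\theta(|\theta'-\theta|>\xi)\le2\ee^{-2c\xi^2F}=2\Popt^{2c}.
\]
The estimate takes at most $\nu F+1$ values. A union bound over those within $\xi$ of $\theta$, together with $2c\le1/3$, bounds the total error by $(\nu F+3)\Popt^{2c}\le4\nu F\Popt^{2c}$.

Finally, the joint law of $(Hz,Lz)$ has nonnegative Fourier coefficients, each a product of factors $1-2\theta p_f$. It is therefore largest at $(0,0)$. Setting $D(0)=0$ cannot increase the error for any $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Termination and the number of flips were established in Lemma~\ref{lem:flow}. Take $D$ from Lemma~\ref{lem:blind}. Its error under $P_\theta$ is also at most $P_\theta(z\ne0)\le\theta F$. The geometric mean of the two bounds is $2\sqrt{\nu\theta}\,F\Popt^c$. Averaging Lemma~\ref{lem:flow} over $D$ and integrating gives $\PL\le8\sqrt\nu F^2\Popt^c$.

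For a learned network $q$, put $A=\sum_f\bar\pi_f(s)$ and $A'=\sum_fq_f(s)$. The relative entropy $k(s)$ of the exact step with respect to the learned step satisfies
\[
A\,k(s)=\sum_f\bar\pi_f\log\frac{\bar\pi_f}{q_f}+A\log\frac{A'}{A}
\le\sum_f\kl(\bar\pi_f\|q_f),
\]
by $\log x\le x-1$ and Eq.~\eqref{eq:poisson}. On average, the exact decoder visits $s$ at most $J(s)=A\sum_{z:Hz=s}\omega(z)$ times. By the chain rule, the relative entropy between the two runs is at most $\Omega\bar\varepsilon$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let the front end run the mixed-weight iteration and abstain if it needs more than $10W$ flips. By Theorem~\ref{thm:iter}, it abstains with probability at most $1/10$ and answers wrongly with probability $o(1)$. Its advantage is at least $1/2$ for large $F$.

Apply Theorem~\ref{thm:walk} with $M=\lceil32\log(1/\Popt)\rceil$. Here $B=O(F)$ and $\Popt\ge\ee^{-B}$, so $\tau=O(\log F)$ and $M=O(F)$. Since $\sigma\le F$, the prefactor is polynomial in $F$ and hence equals $\Popt^{-o(1)}$.
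\end{proof}

\subsection{Parallel simulation of the walk}

Two faults are adjacent if they share a detector. This graph has degree at most $\Delta=w\nu$. Depth-first traversal shows that at most $\Delta^{2j}$ connected sets of size $j$ contain a given fault. Call a set $E$ \emph{$n$-dilute} if $|E\cap S|\le|S|/16$ for every connected $S$ with $|S|\ge n$.

The next lemma combines the cluster counting of Refs.~\cite{KP,Gottesman} with a disagreement swap~\cite{vdB}.

\begin{lemma}[Influence of one flip]
\label{lem:lip}
Under the hypotheses of Theorem~\ref{thm:par}, with $p_*$ small enough, let $E$ be $n$-dilute with $n\ge4$. For all $r,r'\subseteq E$,
\[
\sum_f|\pi_f(Hr)-\pi_f(Hr')|\le2n\,|r+r'| .
\]
\end{lemma}

\begin{proof}
By the triangle inequality, we may assume that $r+r'$ is a single fault $g$. Draw $z$ and $z'$ independently from the two posteriors. Let $C$ be the component of $g$ in $\{g\}\cup(z+z')$. Then $(z+z')\setminus C$ lies in $\ker H$. Exchanging $z$ and $z'$ outside $C$ therefore preserves both syndromes, the joint probability and the set $C$. It follows that $\E[(z_f-z'_f)\mathbf 1_{f\notin C}]=0$, so the sum in the lemma is at most $\E|C|$.

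Put $k=z+r$ and $k'=z'+r'$, both in $\ker H$. The component $S$ of $g$ in $\{g\}\cup k\cup k'$ contains $C$. The restrictions $k\cap S$ and $k'\cap S$ lie in $\ker H$, and together they cover $S\setminus\{g\}$.

Let $\beta=\log[(1-p)/p]$. For $p\le1/4$, all log-odds $\log[(1-p_f)/p_f]$ lie in $[\beta,3\beta]$. Fix $S$ with $|S|=j\ge n$, and fix the two restrictions. Removing them from $k$ and $k'$ is injective. It increases the log-probability of the pair $(z,z')$ by at least
\[
\beta(j-1)-8\beta|E\cap S|\ge\beta j/4 .
\]
There are at most $\Delta^{2j}$ choices of $S$ and $4^j$ choices of the restrictions. For small $p_*$,
\[
\Pr(|S|=j)\le(4\Delta^2\ee^{-\beta/4})^j\le2^{-j}.
\]
Hence $\E|C|\le n+2\le2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
We use fixed-point iteration with shared randomness, as in Refs.~\cite{LiuYin,AGR}. Give each fault a Poisson clock of rate one, and attach an independent uniform mark in $[0,1]$ to every ring. The exact walk flips $f$ at a ring precisely when the mark is below $\lambda_f$ at the current syndrome.

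Divide time into $\lceil4n\tau\rceil$ slices of length at most $\gamma=1/(4n)$. Within a slice, let guess $0$ make no flips. To form guess $j+1$, decide every ring using the syndrome that guess $j$ has just before that ring. This takes one batch of evaluations. Stop when two successive guesses agree. By induction over the rings, this eventually happens and the common guess is the true trajectory.

To bound the number of guesses, draw $r$ from the posterior given the syndrome at the start of the slice. By stationarity, $r$ has the noise distribution. It is independent of the rings in the slice. Let $E_u$ be the union of $r$ with all faults that ring in the slice before time $u$. At the end of the slice, faults belong to this set independently, each with probability at most $p+\gamma$. The set fails to be $n$-dilute with probability at most
\[
F\sum_{i\ge n}\bigl[2\Delta^2(p+\gamma)^{1/16}\bigr]^i\le2F\,2^{-n},
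\]
provided that $p_*$ is small and $n$ exceeds a constant depending on $\Delta$.

Let $N_j$ count the rings at which guesses $j$ and $j-1$ differ, including only times $u$ at which $E_u$ is still $n$-dilute. Just before such a time, the two guesses have the syndromes of two subsets of $E_u$ at Hamming distance at most $N_j$. These syndromes, and $E_u$, depend only on earlier rings. Guesses $j+1$ and $j$ differ at a ring exactly when its mark falls between the two resulting rates. By Lemma~\ref{lem:lip} and Eq.~\eqref{eq:rate}, such rings arrive with intensity at most $2nN_j$. Thus
\[
\E N_{j+1}\le2n\gamma\,\E N_j=\tfrac12\E N_j .
\]

Since $\E N_1\le F$, a slice needs more than $n+1$ rounds with probability at most $3F\,2^{-n}$. Take $n=O(\log(FM\tau/\delta))$, run the $M$ walks side by side, and apply a union bound over walks and slices. With probability at least $1-\delta$, the total is $O(\tau n^2)$ rounds.
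\end{proof}

\end{document}
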